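# Simultaneous Inference Valid without Sparsity in High-Dimensional Linear Models: An Exact Boundary for Every Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a group of $k$ coefficients among $p\gg n$ usually owe their level to sparsity of the coefficients or of the precision matrix. We ask what remains possible without either assumption. The level must hold for all coefficients, all laws of an error independent of the design, and all Gaussian designs in which the tested covariates have conditional covariance at least $\lambda I$ given the others, with $\lambda$ known. When $(p-k)/n\to\infty$, the answer is an explicit ellipsoid whose scale is the largest Gaussian convolution factor of the true error law. For deviations inside it, no valid test has asymptotic power above its level. One test, which does not know the error law, detects all deviations a fixed distance outside it, provided the true coefficients and the relevant precision columns involve $o(n/\log p)$ covariates. For Student, Laplace, gamma and uniform errors the ellipsoid is a point. If the level must also hold for non-Gaussian designs of bounded Fisher information, the same result holds with the reciprocal Fisher information of the error in place of the variance of its Gaussian factor. For error densities that are Hölder in $L^1$, and $p-k\gtrsim n+s^2$, we also determine the minimax separation against $s$-sparse Gaussian-design alternatives, up to logarithmic factors in $n$ and $s$. For two samples the boundary is the Minkowski sum of two ellipsoids.

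**Keywords:** High-dimensional linear models, Non-sparse models, Group of parameters, Gaussian factor, Honest inference

**MSC Classification:** 62F03, 62G10, 62J05

## 1 Introduction

Regression data with many more covariates than observations are now routine, and most methods for them rely on sparsity. In estimation, sparsity provides accuracy. In testing it also provides the stated level, so a failure of sparsity can produce false discoveries.

The debiased Lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) assumes sparse coefficients. Zhu and Bradic (2016, 2018) allowed dense coefficients by assuming instead that the tested covariate depends on few of the others. Shi, Li and Zhang (2022) extended that approach to the group hypotheses
$$H_0:\beta_G=\beta_G^0\qquad\text{and}\qquad H_0:\beta_{A,G}=\beta_{B,G}$$
in one and two samples. They use Gaussian designs and allow heavy-tailed errors. Their motivation is that sparsity is hard to verify, yet their level rests on sparsity of the precision matrix.

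Existing lower bounds suggest that some such assumption is unavoidable. Nickl and van de Geer (2013) and Cai and Guo (2017) showed that honest confidence sets cannot fully adapt to sparsity. Carpentier and Verzelen (2021) quantified the difficulty of testing sparsity. Bradic, Fan and Zhu (2022) proved that, with dense coefficients and a dense precision row, no test has power even against certain fixed alternatives. Polynomial rates survive for well-conditioned designs with $p\asymp n$ (Lu, 2026), but consistent estimation of the explained variance fails when $p\ge n^{1+c}$ (Verzelen and Gassiat, 2018). These lower bounds are constructed with normal errors.

We show that the error law decides the matter. Under a Gaussian design, a wrong coefficient vector adds an independent normal variable to the residual. Residuals whose law has no normal factor therefore certify the fit. Conversely, any normal factor of the error can be moved into a dense coefficient vector without visibly changing the data.

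The two arguments meet exactly. Suppose that the level must hold for all coefficients and error laws, and for all Gaussian designs with $\Omega_{GG}\preceq\lambda^{-1}I$, where $\Omega$ is the precision matrix. Let $\tau^2$ be the variance of the largest normal factor of the true error. When $(p-|G|)/n\to\infty$, the deviations $h=\beta_G-\beta_G^0$ with
$$hh^T\preceq\tau^2(\lambda^{-1}I-\Omega_{GG})$$
are undetectable. Deviations a fixed distance from this set are detected when the truth is sparse. Thus sparsity is needed for power but not for the level. We also obtain the boundary for a nonparametric class of designs, the separation rates for a broad class of error densities, and the two-sample versions.

Several ideas come from earlier work. Normal factors govern identification in errors-in-variables regression (Reiersøl, 1950) and in deconvolution with unknown noise level (Butucea and Matias, 2005). One-sided confidence bounds from Kolmogorov neighbourhoods are due to Donoho (1988). Kim and Sen (2026) apply them to the largest Gaussian component of a distribution, which is the closest precedent for our test. Hiding a variable in a random direction is a standard device (see Diakonikolas, Kane and Stewart, 2017). Hellinger moduli go back to Le Cam and to Donoho and Liu (1991), and our sparse prior borrows the graded amplitudes of Joseph and Barron (2014). To our knowledge, the testing boundaries and separation rates below are new.

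Section 2 treats one sample and Section 3 treats two. Section 4 evaluates the rates for specific error laws. The proofs are in the supplement that follows the conclusion.

## 2 One-sample simultaneous inference

We proceed in three steps. We express the hypothesis as a smoothness condition on the law of two residuals, introduce two indices of the error law, and compare the condition with the empirical law.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. Let $N_t=N(0,t^2)$, and let $g,g'$ denote independent standard normal variables. The shift of a law $F$ by $t$ is $F_t$. Total variation is $\mathrm{TV}$, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For laws on $\mathbb R^2$, $d_K$ is the supremum distance between distribution functions. The class $C_b^1$ consists of bounded functions with bounded continuous gradient.

Throughout, $p\ge n\ge8$, $k=|G|$ and $q=p-k$. The constants $\alpha\in(0,1/4]$ and $\lambda\in(0,1)$ are fixed and known.

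### 2.2 Restructured statistical model

We observe $n$ independent copies of $(x,y)$, where
$$y=x^T\beta+\varepsilon=z^T\beta_G+w^T\theta+\varepsilon,\qquad z=x_G,\quad w=x_{-G},\quad\theta=\beta_{-G}.\tag{2.1}$$
The error is independent of $x$ and has an arbitrary law $F$. No moments are assumed. We test $H_0:\beta_G=\beta_G^0$ and write $h=\beta_G-\beta_G^0$.

If $x\sim N(0,\Sigma)$ and $\Omega=\Sigma^{-1}$, then $z=\pi^Tw+u$, where $u$ is independent of $w$ and has covariance $\Sigma_u=\Omega_{GG}^{-1}$. We consider two classes of designs.

- $\mathcal D_1$ consists of the nonsingular laws $N(0,\Sigma)$ with $\Sigma_u\succeq\lambda I$.
- $\mathcal D_2$ consists of all laws of $x$ such that $\lambda\{E\,a^T\nabla_z\varphi(x)\}^2\le E\varphi(x)^2$ for all unit vectors $a\in\mathbb R^k$ and all $\varphi\in C_b^1$.

The second condition holds when the Fisher information matrix for location of $z$ given $w$, averaged over $w$, is at most $\lambda^{-1}I$. Hence $\mathcal D_1\subset\mathcal D_2$. The class $\mathcal D_2$ allows any law of $w$ and any conditional mean of $z$.

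A possibly randomized test is **$j$-valid** if it rejects with probability at most $\alpha$ whenever $H_0$ holds and the design is in $\mathcal D_j$, for every $\theta$ and every $F$.

For $v\in\mathbb R^2$, let $\mathcal N_1(v)$ be the set of laws on $\mathbb R^2$ that have $N(0,\lambda vv^T)$ as a convolution factor. Let $\mathcal N_2(v)$ be the set of laws with $\lambda(E\,v^T\nabla\varphi)^2\le E\varphi^2$ for all $\varphi\in C_b^1$.

**Lemma 1.** *Let the design be in $\mathcal D_j$. For all $b,d\in\mathbb R^p$ and every unit vector $a\in\mathbb R^k$, the law $Q_{d,b}$ of $(x^Td,\ y-x^Tb)$ belongs to $\mathcal N_j(v_{\beta_G})$, where*
$$v_\gamma=\big(a^Td_G,\ a^T(\gamma-b_G)\big).$$

This condition replaces the moment condition of Shi, Li and Zhang (2022). It holds for every $b$ and $d$, so neither has to estimate anything well.

### 2.3 Two indices of the error law

Define
$$\tau_1(F)=\sup\{t\ge0:\ N_t\text{ is a convolution factor of }F\},$$
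$$\tau_2(F)^2=\inf\{E\varphi(\varepsilon)^2:\ \varphi\in C^1\text{ has compact support},\ E\varphi'(\varepsilon)=1\}.$$
Both are finite, and $\tau_1\le\tau_2$. By Huber (1964, Theorem 3), $\tau_2(F)>0$ exactly when $F$ has an absolutely continuous density $f$ with $\mathcal I(F)=\int f'^2/f<\infty$. In that case $\tau_2(F)^2=1/\mathcal I(F)$.

For normal errors both indices equal the standard deviation. For Student and Laplace errors, $\tau_1=0<\tau_2$. For uniform, exponential, Pareto and discrete errors both vanish.

### 2.4 Simultaneous test

Let $\hat Q_{d,b}$ be the empirical version of $Q_{d,b}$, and put
$$\kappa_l^2=\frac{32}{n}\big\{(l+3)\log(4p(n+1))+\log(1/\alpha)\big\}.$$

**Algorithm 1** (one-sample inference, $j\in\{1,2\}$).

1. Let $\mathcal C_j$ be the set of $\gamma\in\mathbb R^k$ such that, for all $b,d$ and all unit $a$,
$$d_K\big(\hat Q_{d,b},\mathcal N_j(v_\gamma)\big)\le\kappa_{\|b\|_0+\|d\|_0}.\tag{2.2}$$
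2. Reject $H_0$ if $\beta_G^0\notin\mathcal C_j$.

The algorithm uses neither $F$ nor a sparsity level. Checking (2.2) only for some data-dependent candidates, such as Lasso fits, preserves the level. The power result below concerns the full search.

### 2.5 Theoretical results

**Assumption 2.1.** (i) The design is in $\mathcal D_j$. (ii) The design is $N(0,\Sigma)$ and is in $\mathcal D_1$.

Part (ii) holds for every group when $\lambda_{\min}(\Sigma)\ge\lambda$. Neither part involves sparsity.

**Theorem 1.** *Under Assumption 2.1(i), $P(\beta_G\in\mathcal C_j)\ge1-\alpha/p$ for every $\beta$ and $F$. The statement holds simultaneously over all groups for which the assumption holds.*

In particular, Algorithm 1 is $j$-valid in finite samples. Under Assumption 2.1(ii), define
$$\mathcal E_j=\{h\in\mathbb R^k:\ hh^T\preceq\tau_j(F)^2(\lambda^{-1}I-\Omega_{GG})\}.\tag{2.3}$$

**Theorem 2.** *Let Assumption 2.1(ii) hold and let $q\ge2n+4$. For every $\beta$ and $F$ with $h\in\mathcal E_j$, every $j$-valid test has power at most $\alpha+\sqrt{n/q}$.*

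The bound holds at each alternative separately, even for a test tailored to that alternative. The next theorem shows that $\mathcal E_j$ cannot be enlarged. Let $s_\Omega$ be the number of nonzero rows of the $p\times k$ matrix $\Omega_{\cdot G}$.

**Theorem 3.** *For every $F$ and $\delta>0$ there is $c=c(F,\delta,\lambda,\alpha)>0$ such that each of the following holds with probability at least $1-\alpha/p$.*

*(a) Under Assumption 2.1(ii), if $(\|\beta\|_0+s_\Omega+1)\log p\le cn$, then every $\gamma\in\mathcal C_j$ satisfies $\operatorname{dist}(\beta_G-\gamma,\mathcal E_j)<\delta$.*

*(b) Under Assumption 2.1(i), if $(\|\beta\|_0+1)\log p\le cn$, then every $\gamma\in\mathcal C_j$ satisfies $\|\beta_G-\gamma\|<\tau_j(F)/\sqrt\lambda+\delta$.*

If $\Sigma_u\succeq\lambda_1I$ with $\lambda_1>\lambda$, then $\mathcal E_j$ contains the ball of radius $\tau_j(F)(\lambda^{-1}-\lambda_1^{-1})^{1/2}$. Theorems 1, 2 and 3(b) therefore give a dichotomy.

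**Corollary 1.** *Fix $F$ and $\lambda_1>\lambda$. Let $n\to\infty$ and $q/n\to\infty$, with $s\ge1$ and $s\log p=o(n)$. Consider testing $\beta_G=0$ against alternatives with error law $F$, $\|\beta\|_0\le s$, and a Gaussian design with $\Sigma_u\succeq\lambda_1I$. There are $j$-valid tests whose power tends to one uniformly over $\|\beta_G\|\ge\delta$, for every $\delta>0$, if and only if $\tau_j(F)=0$.*

**Remark 1.** The null designs used for Theorem 2 may be ill-conditioned. For $j=1$ and $\tau_1>0$ this is avoidable if $\sqrt{n/q}$ is replaced by $n/\sqrt q$. The null covariances then lie between $(1-r)\Sigma$ and $(1+r)\Sigma$, where $r^2=h^T\Sigma_uh/(h^T\Sigma_uh+\tau_1^2)$. So when $q\gg n^2$, two-sided eigenvalue bounds do not remove the obstruction.

**Remark 2.** Power requires some restriction on the alternative. Let $\Sigma=I$ and let $\theta$ be uniform on a sphere of radius $t$. The data are then within total variation $n/\sqrt q$ of data with $\theta=0$ and error law $F*N_t$, whose indices are at least $t$. So when $q\gg n^2$, no valid test is uniformly consistent over bounded dense $\theta$.

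We now turn to rates, taking $\beta_G^0=0$. Let $\mathcal A(F,s,r)$ be the set of models that satisfy Assumption 2.1(ii), have error law $F$, and obey
$$\max_i\Sigma_{ii}\le1,\qquad\|\beta\|_0\le s,\qquad\|\beta\|_\infty\le p,\qquad\|\beta_G\|\ge r.$$
The minimax separation $r_j^*(F,s)$ is the infimum of those $r$ for which some $j$-valid test has power at least $1-\alpha$ throughout $\mathcal A(F,s,r)$.

**Assumption 2.2.** $\mathcal F$ is a family of laws with densities, and there are $L\ge2$ and $\nu\in(0,1]$ such that:

(i) $\mathrm{TV}(F,F_t)\le L|t|^\nu$ for all $F\in\mathcal F$ and all $t$;

(ii) for each $\epsilon\in(0,1)$, $\mathcal F$ has an $\epsilon$-net in total variation with at most $(L/\epsilon)^L$ members.

Part (i) allows jumps, power singularities and arbitrarily heavy tails. Part (ii) holds for a single law and for compact parametric families that are Hölder in total variation. Put
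$$\psi_F(t)=E\,H^2(F,F_{tg}),\qquad m_F(\eta)=\sup\{t:\psi_F(t)\le\eta\},$$
$$\rho_j(P,\eta)=\sup\{\tau_j(Q):H^2(P,Q)\le\eta\},\qquad R_j(\eta_1,\eta_2)=\rho_j\big(F*N_{m_F(\eta_2)},\eta_1\big).$$
The inner modulus measures the part of a sparse signal that cannot be located. The outer one measures the smoothness that the residuals cannot rule out.

**Theorem 4.** *Under Assumption 2.2 there are $c,C>0$, depending only on $\mathcal F,\lambda,\alpha$, such that the following hold for $n\ge C$, $1\le s\le cn/\log p$ and $F\in\mathcal F$. Write*
$$R_j^+=C\,R_j\Big(\frac{C\log p}{n},\frac{Cs\log p}{n}\Big),\qquad R_j^-=c\,R_j\Big(\frac cn,\frac{cs}{n\log^2n}\Big).$$

*(a) There is a ball in $\mathbb R^k$, constructed without knowing $F$, $s$ or $\Sigma$, that covers $\beta_G$ with probability at least $1-\alpha/2$ under Assumption 2.1(i). This holds for every $\beta$ and every error law, whether in $\mathcal F$ or not. On $\mathcal A(F,s,0)$ its radius is at most $R_j^+$ with probability at least $1-\alpha/2$.*

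*(b) We have $r_j^*(F,s)\le2R_j^+$. If $q\ge C(n+s^2)$, then also $r_j^*(F,s)\ge R_j^-$.*

The two bounds differ only by constants and by logarithmic factors in the arguments of $R_j$. Neither involves the size of the group.

## 3 Two-sample partial equivalence inference

### 3.1 Partial equivalence inference

Consider two independent samples from (2.1), of sizes $n_A$ and $n_B$, with their own coefficients, designs and error laws. We test $H_0:\beta_{A,G}=\beta_{B,G}$ and write $h=\beta_{A,G}-\beta_{B,G}$. A test is $j$-valid if it has level $\alpha$ whenever both designs are in $\mathcal D_j$.

**Algorithm 2** (two-sample inference).

1. Compute $\mathcal C_j^A$ and $\mathcal C_j^B$ by Algorithm 1, with $\alpha/2$ in place of $\alpha$.
2. Reject $H_0$ if the two sets are disjoint.

### 3.2 Theoretical results

Let $\mathcal E_j^A$ and $\mathcal E_j^B$ be the ellipsoids (2.3) of the two samples.

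**Theorem 5.** *Algorithm 2 is $j$-valid. If both samples satisfy Assumption 2.1(ii), the following hold.*

*(a) If $h\in\mathcal E_j^A+\mathcal E_j^B$ and $q\ge2\max(n_A,n_B)+4$, then every $j$-valid test has power at most $\alpha+\sqrt{n_A/q}+\sqrt{n_B/q}$.*

*(b) If $\operatorname{dist}(h,\mathcal E_j^A+\mathcal E_j^B)\ge2\delta$ and both samples satisfy the sparsity condition of Theorem 3(a), then Algorithm 2 has power at least $1-\alpha/p$.*

*(c) Suppose both samples satisfy all conditions of Theorem 4, with $\alpha/2$ in place of $\alpha$. Over $\mathcal A(F_A,s,0)\times\mathcal A(F_B,s,0)$, the minimax separation in $\|h\|$ lies between $\max(R_j^{-,A},R_j^{-,B})$ and $2(R_j^{+,A}+R_j^{+,B})$.*

Zhu and Bradic (2016) and Shi, Li and Zhang (2022) add the two response vectors before testing. Under our notion of validity this can change the rate, because addition smooths the errors. Section 4 gives an example.

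## 4 Results for specific error laws

**Corollary 2.** *Fix $A>1$ and an error law from Table 1. Suppose that $C(n+s^2)\le q$, $p\le n^A$, $1\le s\le n/\log^2n$ and $n$ is large. Then $r_j^*(F,s)$ has the order shown, up to powers of $\log n$. Entries marked † hold up to constants.*

**Table 1.** Minimax separation for tests that are valid without sparsity.

| Error law | $r_1^*$ (Gaussian designs) | $r_2^*$ (smooth designs) |
|---|---|---|
| Density of bounded variation with a jump (uniform, exponential, Pareto) | $s/n$ | $(s/n)^{1/2}$ |
| Gamma, shape $\mu\le2$ | $(s/n)^{1/\mu}$ | $(s/n)^{1/\mu-1/2}$ |
| Gamma, shape $\mu>2$ | $n^{-1/\mu}+(s/n)^{1/2}$ | $1$ † |
| Laplace | $n^{-1/3}+(s/n)^{1/2}$ | $1$ † |
| Student, fixed degrees of freedom | $(\log n)^{-1/2}$ † | $1$ † |
| Normal | $1$ † | $1$ † |

Shi, Li and Zhang (2022) simulate normal and Student errors. These lie on opposite sides of the dichotomy for Gaussian designs, although the Student rate is slow. With a jump in the error density and $s\le\sqrt n$, the rate $n^{-1/2}$ is attained up to logarithms, by a test whose level needs no sparsity.

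For two samples of equal size with standard exponential errors, the 1-valid separation is $s/n$ up to logarithms. A 1-valid test that uses only the designs and $y_A+y_B$ needs separation $(s/n)^{1/2}$ up to logarithms, because the summed error is gamma with shape 2.

## 5 Conclusion

With $p-k\gg n$ and a known bound on collinearity, we have found which deviations from a group hypothesis can be detected at sparse Gaussian-design alternatives by tests whose level assumes no sparsity. The answer depends on the error law through one number. It is the largest Gaussian factor when validity is over Gaussian designs, and the reciprocal Fisher information when validity is over smooth designs.

Our procedures involve combinatorial searches and conservative constants, and we have not studied their numerical performance. Efficient algorithms, the remaining logarithmic factors, and adaptation of the rates over nonparametric error families are left open.

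## Supplementary information: proofs

### S.1 Elementary facts

We use $H^2\le\mathrm{TV}\le\sqrt2H$, the bound $H^2(P^{\otimes n},Q^{\otimes n})\le nH^2(P,Q)$, and convexity of $H^2$.

**(F1)** If $Q_m\in\mathcal N_j(v_m)$, $Q_m\to Q$ weakly and $v_m\to v$, then $Q\in\mathcal N_j(v)$. For $j=2$, pass to the limit in the definition. For $j=1$, divide by the Gaussian characteristic function and apply Lévy's continuity theorem. The same argument shows that the supremum defining $\tau_1$ is attained. Also $\mathcal N_j(v)\subseteq\mathcal N_j(cv)$ for $0\le c\le1$.

**(F2)** Dividing characteristic functions gives $\tau_1(F*N_t)^2=\tau_1(F)^2+t^2$. By the definitions and Jensen's inequality, convolution does not decrease $\tau_j$, and $\{Q:\tau_j(Q)\ge\tau\}$ is convex. Hence $\rho_j(F*N_t,\eta)$ is nondecreasing in $t$. If $Q\in\mathcal N_j(v)$, its second marginal has $\tau_j^2\ge\lambda v_2^2$.

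**(F3)** If $F$ has density $f$, Plancherel's identity gives $\psi_F(t)=\int(1-e^{-t^2\xi^2/2})\,\Gamma(d\xi)$, where $\Gamma$ is the probability measure with density proportional to $|\widehat{\sqrt f}|^2$. So $\psi_F$ increases continuously from 0 to 1, and $\psi_F(\sqrt2t)\le2\psi_F(t)$. By convexity, $H^2(F,F*N_t)\le\psi_F(t)$. Hence $m_F(\eta)\le\rho_1(F,\eta)$.

**(F4)** A law with $\tau_j\ge\tau$ has density at most $1/(2\tau)$. Its Hellinger affinity with $P$ is therefore at most $\sqrt{K/\tau}+P([-K,K]^c)^{1/2}$ for every $K$. So $\rho_j(P,1/2)$ is bounded on every tight family. Assumption 2.2(ii) makes $\mathcal F$ tight, so $m_F(1/2)$ and $R_j(1/2,1/2)$ are bounded on $\mathcal F$.

### S.2 Proofs of Lemma 1 and Theorems 1 and 3

*Proof of Lemma 1.* For $j=1$, since $\Sigma_u\succeq\lambda aa^T$, we may write $z=z_0+\sqrt\lambda\,ga$ with $g$ independent of $(z_0,w,\varepsilon)$. The coefficient of $g$ in $(x^Td,y-x^Tb)$ is $\sqrt\lambda\,v_{\beta_G}$. For $j=2$, fix $\varepsilon$ and apply the definition of $\mathcal D_2$ to $x\mapsto\varphi(x^Td,\ x^T(\beta-b)+\varepsilon)$. Then average over $\varepsilon$ and use Jensen's inequality. ∎

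*Proof of Theorem 1.* Consider the sets $\{x^Td\le c_1,\ y-x^Tb\le c_2\}$ with $\|d\|_0+\|b\|_0=l$. There are at most $(2p)^l$ pairs of supports. For each pair, the sets are intersections from two half-space classes whose VC dimensions sum to at most $l+3$. So the $n$-th shatter coefficient is at most $S_l=(2p)^l(n+1)^{l+3}$.

By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5), the uniform deviation over these sets exceeds $\kappa_l$ with probability at most
$$8S_le^{-n\kappa_l^2/32}=\alpha2^{-l}/(8p^3).$$
Summing over $l$, with probability at least $1-\alpha/p$,
$$d_K(\hat Q_{d,b},Q_{d,b})\le\kappa_{\|b\|_0+\|d\|_0}\quad\text{for all }b,d.\tag{S.1}$$
This event does not involve $G$. On it, Lemma 1 gives $\beta_G\in\mathcal C_j$. ∎

*Proof of Theorem 3.* Write $\tau=\tau_j(F)$ and $Q_0=N_1\otimes F$. We first show that
$$Q_0\in\mathcal N_j(v)\quad\Longrightarrow\quad\lambda v_2^2\le\tau^2(1-\lambda v_1^2).\tag{S.2}$$
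For $j=1$, project onto $(c,1)$. By (F2), $\lambda(cv_1+v_2)^2\le c^2+T$ for all real $c$, with $T=\tau^2$. For $j=2$, use the function $c\xi_1+\varphi(\xi_2)$ with $E\varphi'(\varepsilon)=1$, approximating $\xi_1$ by bounded odd functions. This gives the same inequality with $T=E\varphi(\varepsilon)^2$. In both cases the discriminant of this quadratic in $c$ gives $\lambda v_2^2\le T(1-\lambda v_1^2)$. Taking the infimum over $\varphi$ completes (S.2).

Let
$$V=\{v:\ 0\le v_1\le\lambda^{-1/2},\ |v_2|\ge\tau(\lambda^{-1}-v_1^2)^{1/2}+\delta\}.$$
We claim that $c_0=\inf_{v\in V}d_K(Q_0,\mathcal N_j(v))$ is positive. Otherwise there are $v_m\in V$ and $Q_m\in\mathcal N_j(v_m)$ with $Q_m\to Q_0$ weakly. Scale $v_m$ down, if necessary, until its second coordinate has modulus at most $\tau/\sqrt\lambda+\delta$. It stays in $V$, and $Q_m$ stays in $\mathcal N_j(v_m)$. A subsequence converges to some $v\in V$, and (F1) then contradicts (S.2).

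Suppose that $\operatorname{dist}(\beta_G-\gamma,\mathcal E_j)\ge\delta$. The support function of $\mathcal E_j$ at a unit vector $a$ is $\tau(\lambda^{-1}-\sigma_a^2)^{1/2}$, where $\sigma_a^2=a^T\Omega_{GG}a$. So for some unit $a$,
$$a^T(\beta_G-\gamma)\ge\tau(\lambda^{-1}-\sigma_a^2)^{1/2}+\delta.$$
Take $b=\beta$ and $d=\Omega_{\cdot G}a/\sigma_a$. Then $Q_{d,b}=Q_0$ and $v_\gamma=(\sigma_a,\ a^T(\gamma-\beta_G))\in V$. For small $c$ we have $2\kappa_{\|\beta\|_0+s_\Omega}<c_0$. On the event (S.1), condition (2.2) then fails for $\gamma$. This proves (a).

For (b), take $b=\beta$, $d=0$ and $a$ parallel to $\beta_G-\gamma$. The law $Q_{0,\beta}$ is that of $(0,\varepsilon)$. Repeat the argument with $V=\{(0,v_2):|v_2|\ge\tau/\sqrt\lambda+\delta\}$, using the last sentence of (F2) in place of (S.2). ∎

### S.3 Proof of Theorem 2 and Remarks 1 and 2

**Lemma 2.** *Let $q\ge2n+4$ and fix $\xi\in\mathbb R^n$. Let $M$ be an $n\times q$ standard Gaussian matrix, and let $\omega$ be an independent uniform unit vector in $\mathbb R^q$. Then the laws of $M$ and $M(I-\omega\omega^T)+\xi\omega^T$ are within total variation $(\sqrt n+\|\xi\|^2)/(2\sqrt q)$.*

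*Proof.* Both laws are invariant under right rotations, so it suffices to compare the $n\times n$ Gram matrices. The first is Wishart with $q$ degrees of freedom. The second is Wishart with $q-1$ degrees of freedom, plus $\xi\xi^T$. After a left rotation, $\xi$ lies along the last coordinate.

In Bartlett's decomposition, the off-diagonal entries have the same law in both cases. The independent squared diagonal entries are $\chi^2_{q-i+1}$ in the first case. In the second they are $\chi^2_{q-i}$, with $\|\xi\|^2$ added when $i=n$.

Taylor's formula for $\log\Gamma$, with $(\log\Gamma)''(x)\le1/(x-1)$, gives $\mathrm{KL}(\chi^2_m\,\|\,\chi^2_{m+1})\le1/\{4(m-2)\}$. Here $m-2\ge q/2$. By Pinsker's inequality, the changes in degrees of freedom cost at most $\frac12\sqrt{n/q}$ in total.

The $\chi^2_{q-n}$ density is unimodal. By Stirling's bound its maximum is at most $\{4\pi(q-n-2)\}^{-1/2}\le1/(2\sqrt q)$. So the shift by $\|\xi\|^2$ costs at most $\|\xi\|^2/(2\sqrt q)$. ∎

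*Proof of Theorem 2.* If $\tau=\tau_j(F)=0$, then $h=0$ and there is nothing to prove. Otherwise write $\varepsilon=\varepsilon_0+\varepsilon_1$ with independent terms. For $j=1$ take $\varepsilon_1\sim N_\tau$, and for $j=2$ take $\varepsilon_1=\varepsilon$ and $\varepsilon_0=0$. Put $\zeta=u^Th+\varepsilon_1$ and $\tilde w=\Sigma_w^{-1/2}w$, where $\Sigma_w=\operatorname{Var}(w)$. The observation satisfies
$$w=\Sigma_w^{1/2}\tilde w,\qquad z=\pi^Tw+u,\qquad y=z^T\beta_G^0+w^T(\theta+\pi h)+\zeta+\varepsilon_0.\tag{S.3}$$
For a unit vector $\omega$ and a constant $K>0$, define $(z',w',y')$ by the same formulas, with $\tilde w$ replaced by
$$\tilde w'=(I-\omega\omega^T)\tilde w+\omega\zeta/K.$$
Now $\zeta=K\omega^T\tilde w'$ is linear in $w'$. So this is a model of the form (2.1), with group coefficient $\beta_G^0$ and error $\varepsilon_0$ independent of the design.

We check that the design is in $\mathcal D_j$. For $j=1$ it is Gaussian, and
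$$\operatorname{Var}(z'\mid w')^{-1}=\operatorname{Var}(u\mid\zeta)^{-1}=\Omega_{GG}+hh^T/\tau^2\preceq\lambda^{-1}I,$$
because $h\in\mathcal E_1$. For $j=2$, moving $(u,\varepsilon)$ in the direction $(a,-a^Th)$ fixes $\zeta$ and $w'$, and moves $z'$ in the direction $a$. Integration by parts gives
$$E\,a^T\nabla_z\varphi(x')=E\Big[\varphi(x')\Big\{a^T\Omega_{GG}u+a^Th\,\frac{f'(\varepsilon)}{f(\varepsilon)}\Big\}\Big].$$
The term in braces has second moment $a^T\Omega_{GG}a+(a^Th)^2/\tau^2\le\lambda^{-1}$. The Cauchy–Schwarz inequality gives membership in $\mathcal D_2$.

Draw $\omega$ uniformly and use it for all $n$ observations. Condition on the $n$ copies of $(u,\varepsilon_0,\varepsilon_1)$, and apply Lemma 2 with $\xi=(\zeta_i/K)_{i\le n}$. The alternative is within total variation
$$\tfrac12\sqrt{n/q}+E\min\{1,\ \|\xi\|^2/(2\sqrt q)\}$$
of a mixture of null laws. For large $K$ this is at most $\sqrt{n/q}$, by dominated convergence. A valid test rejects with probability at most $\alpha$ under the mixture. ∎

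For Remark 1, take $K^2=\operatorname{Var}\zeta$. Then $E\|\xi\|^2=n$, and the bound is at most $n/\sqrt q$. The vectors $u$ and $w'$ have the same marginal laws as $u$ and $w$, and their only nonzero canonical correlation is $r$. This gives the covariance bounds. For Remark 2, apply Lemma 2 with $\xi\sim N(0,I_n)$. The modified matrix is then standard Gaussian, and its product with $\omega$ is $\xi$.

### S.4 Proof of Theorem 4

**Upper bound.** Split the sample into two halves of size $n_1=\lfloor n/2\rfloor$. Let $\mathcal F_n\subset\mathcal F$ be an $n^{-2}$-net. Choose $\Delta\ge p^{-C}$ with $L(p\Delta)^\nu\le n^{-2}$.

*Step 1: a preliminary estimator.* We use the minimum complexity method of Barron and Cover (1991). Let $\mathcal B$ be the set of vectors with entries in $\Delta\mathbb Z\cap[-p,p]$, and let $K$ be the number of nonzero grid values. Put $\ell(b)=1+\|b\|_0\log(pK)$, so that $\sum_{b\in\mathcal B}e^{-\ell(b)}\le1$. On the first half, let $(\hat\beta,\hat F)$ maximize
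$$\sum_i\log f'(y_i-x_i^Tb)-2\ell(b)$$
over $b\in\mathcal B$ and $F'\in\mathcal F_n$, where $f'$ here denotes the density of $F'$.

Suppose the model is in $\mathcal A(F,s,0)$, and write $P_{b,F'}$ for the law of one observation. Rounding $\beta$ towards zero gives a grid pair $(b_0,F_0)$ with $\|b_0\|_0\le s$ and $\mathrm{TV}(P_{b_0,F_0},P_{\beta,F})\le2n^{-2}$. Under $P_{b_0,F_0}$, apply Markov's inequality to the square root of the likelihood ratio. A pair $(b,F')$ scores at least as well as $(b_0,F_0)$ with probability at most
$$\exp\{\ell(b_0)-\ell(b)-n_1H^2(P_{b,F'},P_{b_0,F_0})\}.$$
A union bound and the triangle inequality give, with probability at least $1-2/n$ under the true law,
$$H^2(P_{\hat\beta,\hat F},P_{\beta,F})\le Cs\log p/n.$$
Put $t=\|\Sigma^{1/2}(\hat\beta-\beta)\|\le2p^2$. The left side equals $E\,H^2(F_{tg},\hat F)$. By the triangle inequality, $\psi_F(\sqrt2t)=E\,H^2(F_{tg},F_{tg'})$ is at most four times as large. Hence
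$$t\le m_F(Cs\log p/n).\tag{S.4}$$

*Step 2: certification.* We use the testing theorem of Le Cam (1986, Section 16.4) and Birgé (1984). Let $\mathcal Q$ be a convex dominated set of laws with $H^2(P,Q)\ge\eta$ for all $Q\in\mathcal Q$. Then some test of $\mathcal Q$ against $P$, based on $n_1$ i.i.d. observations, has both error probabilities at most $e^{-n_1\eta}$, uniformly over $\mathcal Q$.

Let $\mathcal P=\{F'*N_{t'}:F'\in\mathcal F_n,\ t'\in\Delta\mathbb Z\cap[0,2p^2]\}$ and
$$\eta=\log(4|\mathcal P|/\alpha)/n_1\le C\log p/n.$$
For $P\in\mathcal P$ put $\tau_P=2\rho_j(P,\eta)$, which is positive and finite by (F3) and (F4). Apply the test of the convex set $\{Q:\tau_j(Q)\ge\tau_P\}$ against $P$ to the second-half residuals $y_i-x_i^T\hat\beta$. Let $\hat\tau$ be the smallest $\tau_P$ whose test rejects, or infinity if none does. The ball has centre $\hat\beta_G$ and radius $\hat\tau/\sqrt\lambda$.

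Condition on the first half. Under Assumption 2.1(i), Lemma 1 and (F2) show that the residual law has $\tau_j\ge\sqrt\lambda\|\hat\beta_G-\beta_G\|$. So the ball misses $\beta_G$ only if a true hypothesis is rejected. This has probability at most $|\mathcal P|e^{-n_1\eta}=\alpha/4$.

On $\mathcal A(F,s,0)$ the residual law is $F*N_t$, which is within total variation $2n^{-2}$ of some $P\in\mathcal P$. The corresponding test rejects with probability at least $1-\alpha/4-1/n$, and then
$$\hat\tau\le2\rho_j(P,\eta)\le2\rho_j(F*N_t,4\eta).$$
Together with (S.4) and (F2), this proves (a). Rejecting when the ball excludes zero proves the upper bound in (b).

**Lower bound.** We show that a sparse signal can imitate Gaussian noise.

**Lemma 3.** *Let $F$ have a density, let $y=\varepsilon+tg$, and put $B=\psi_F(t)\log n+n^{-2}$. With an absolute constant $C$:*

*(a) $t^2\,\mathcal I(F*N_t)\le CB$.*

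*(b) If $\xi=\sqrt r\,g+\sqrt{1-r}\,g'$ and $0<r\le1/(8\log n)$, then $\chi^2(P_{\xi,y}\,\|\,P_\xi\otimes P_y)\le CrB$.*

*Proof.* Let $\Pi_y$ be the conditional law of $g$ given $y$. By convexity and (F3),
$$E\,\mathrm{TV}(\Pi_y,N_1)^2\le2E\,H^2(\Pi_y,N_1)=2E\,H^2(F_{tg},F*N_t)\le2\psi_F(\sqrt2t)\le4\psi_F(t).$$
Put $\Lambda(x)=(1+|x|)e^{x^2/(8\log n)}$. On $\{x^2\le8\log n\}$ we have $\Lambda\le C\sqrt{\log n}$. On the complement, use Jensen's inequality, the identity $E\Pi_y=N_1$, and $E\Lambda(g)^21\{g^2>8\log n\}\le Cn^{-2}$. This gives
$$E\Big(\int\Lambda\,d|\Pi_y-N_1|\Big)^2\le CB.\tag{S.5}$$
The score of $y$ is $-E(g\mid y)/t$, so (a) follows.

For (b), let
$$M_r(x,x')=(1-r^2)^{-1/2}\exp\Big\{\frac{2rxx'-r^2(x^2+x'^2)}{2(1-r^2)}\Big\}$$
be Mehler's kernel. A Gaussian integral gives $1+\chi^2(P_{\xi\mid y}\,\|\,N_1)=\iint M_r\,d\Pi_y\,d\Pi_y$. Since $M_r$ integrates to one against $N_1$ in each argument,
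$$\chi^2(P_{\xi\mid y}\,\|\,N_1)=\iint(M_r-1)\,d(\Pi_y-N_1)\,d(\Pi_y-N_1).$$
We have $|\log M_r|\le Cr(1+|xx'|+rx^2+rx'^2)$ and $M_r\le Ce^{r(x^2+x'^2)/2}$. Hence
$$|M_r-1|\le|\log M_r|\max(1,M_r)\le Cr\Lambda(x)\Lambda(x').$$
Average over $y$ and apply (S.5). ∎

**Lemma 4.** *Under the conditions of the lower bound in Theorem 4, put $t=m_F(cs/(n\log^2n))$. Let $W$ be an $n\times q$ standard Gaussian matrix. Let $\varepsilon$ and $\varepsilon'$ be independent of $W$, with i.i.d. entries from $F$ and $F*N_t$. There is a prior on $\{\|\theta\|_0\le s-1,\ \|\theta\|_\infty\le t\}$ under which $(W,W\theta+\varepsilon)$ is within total variation $1/8$ of $(W,\varepsilon')$.*

*Proof.* We choose a large constant $C_1$ first and a small $c$ afterwards. If $s\le C_1\log^2n$, take $\theta=0$. By (F3), the distance is at most $\sqrt{2cC_1}$.

Now let $s>C_1\log^2n$, and put $t_0=n^{-2/\nu}$. By Assumption 2.2(i), adding Gaussian noise of standard deviation at most $t_0$ to $\varepsilon$ costs at most $L/n$. So we may assume that $t>t_0$ and start from a vector $Y_0$ with i.i.d. entries from $F*N_{t_0}$.

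Put $J=s-1$ and $t_l=t_0(t/t_0)^{l/J}$. Since $t\le C$ by (F4),
$$r:=1-t_{l-1}^2/t_l^2\le C\log n/s\le1/(8\log n).$$
Take $J$ disjoint blocks $W^{(1)},\dots,W^{(J)}$, each of $m=\lfloor q/J\rfloor$ columns. Choose a column $W_{i_l}$ uniformly from each block, independently, and set
$$Y_l=Y_{l-1}+\sqrt r\,t_l\,W_{i_l}.$$
This defines the prior. The entries of $Y_l$ are i.i.d. from $F*N_{t_l}$.

By Lemma 3(b), an entry of the selected column and the corresponding entry of $Y_l$ have $\chi^2$-divergence from independence at most
$$\chi_l^2\le C\,\frac{\log n}{s}\Big(\frac{cs}{n\log n}+n^{-2}\Big)\le\frac1n.$$
The likelihood ratio of $(W^{(l)},Y_l)$ against the product of its marginals is an average over the $m$ columns. Under the product law, these terms are conditionally independent given $Y_l$, with mean one. So the mutual information satisfies
$$\mathrm{MI}(W^{(l)};Y_l)\le\{(1+\chi_l^2)^n-1\}/m\le2/m.$$
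Given the later blocks and their selected indices, $Y_J$ determines $Y_l$. These later variables are independent of $(W^{(l)},Y_l)$. The chain rule therefore gives
$$\mathrm{MI}(W;Y_J)\le\sum_{l=1}^J\mathrm{MI}(W^{(l)};Y_l)\le4s^2/q.$$
By Pinsker's inequality, the total distance is at most $L/n+\sqrt{2s^2/q}\le1/8$. ∎

To finish, let $t$ be as in Lemma 4 and put $R=\rho_j(F*N_t,c/n)$. Choose $Q$ with $H^2(F*N_t,Q)\le c/n$ and $\tau_j(Q)\ge R/2$. Take $\Sigma=I$, and let $\beta_G$ have a single nonzero entry, equal to $(R/2)(\lambda^{-1}-1)^{1/2}$. Draw $\theta$ from the prior of Lemma 4. By (F4), these models lie in $\mathcal A(F,s,\|\beta_G\|)$.

Their mixture is within total variation $1/8+\sqrt{2c}$ of the model with the same $\beta_G$, $\theta=0$ and error law $Q$. In that model $\beta_G\in\mathcal E_j$. By Theorem 2, every $j$-valid test has average power at most
$$\alpha+\sqrt{n/q}+1/8+\sqrt{2c}<1-\alpha.$$
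Hence $r_j^*\ge R_j^-$. ∎

### S.5 Proof of Theorem 5

Under $H_0$, Theorem 1 shows that both sets contain the common value with probability at least $1-\alpha/p$. This proves validity.

For (a), write $h=h_A+h_B$ with $h_A\in\mathcal E_j^A$ and $h_B\in\mathcal E_j^B$. Put $\gamma=\beta_{A,G}-h_A=\beta_{B,G}+h_B$. Apply the construction of S.3 independently to each sample, with null value $\gamma$. The total variation bounds add.

For (b), a common point of the two sets would give $\operatorname{dist}(h,\mathcal E_j^A+\mathcal E_j^B)<2\delta$, by Theorem 3(a) and the symmetry of the ellipsoids.

For the upper bound in (c), reject when the two balls of Theorem 4(a) are disjoint. For the lower bound, fix $\beta_B=0$ and $\Sigma_B=I$. A valid two-sample test is then a valid randomized test of $\beta_{A,G}=0$, so Theorem 4(b) applies. The same holds with the samples exchanged. ∎

This reduction also proves the last claim of Section 4. A valid test based on the designs and $y_A+y_B$ is a valid one-sample test, as one sees by taking $\beta_B=0$ and $\varepsilon_B=0$ under the null. Under the alternative it faces the error law $F_A*F_B$.

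### S.6 Proof of Corollary 2

Constants may now depend on $F$ and $A$. Each law in Table 1 satisfies Assumption 2.2. If $\tau_j(F)>0$, then Theorem 2, Theorem 4 and (F4) give $r_j^*\asymp1$. It remains to treat the other entries.

*Step 1: an upper bound on $\rho_1$ near a singularity.* Let $\chi$ be a smooth probability density supported in $[1,2]$, and put
$$\varphi(x)=\int\chi(u)e^{iuT(x-x_0)}\,du.$$
Here $x_0$ is the jump point, or zero for the gamma and Laplace laws. Let $P=F*N_t$ with $t\le1/T$. For large $T$,
$$|E_P\varphi|\ge cT^{-\mu_1},\qquad E_P|\varphi|^2\le CT^{-\mu_2},\tag{S.6}$$
where $(\mu_1,\mu_2)$ is $(1,1)$ for a jump, $(\mu,\mu)$ for gamma and $(2,1)$ for Laplace.

The second bound follows from the rapid decay of $\varphi$ and $P(|\varepsilon-x_0|\le x)\le Cx^{\mu_2}$. For gamma and Laplace, the first follows from the characteristic functions $(1-i\xi)^{-\mu}$ and $(1+\xi^2)^{-1}$. For a jump, integration by parts gives
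$$T\,E_P\varphi=i\int K_1(T(x-x_0))\,df(x),\qquad K_1(x)=\int\chi(u)u^{-1}e^{-t^2T^2u^2/2}e^{iux}\,du.$$
Uniformly in $tT\le1$, we have $|K_1(x)|\le C/(1+|x|)$ and $K_1(0)\ge c$. By dominated convergence, the atom of $df$ at $x_0$ dominates the integral.

If $\tau_1(Q)\ge C\sqrt{\log T}/T$, then $|E_Q\varphi|\le e^{-\tau_1(Q)^2T^2/2}\le\frac12cT^{-\mu_1}$. With $H=H(P,Q)$, the Cauchy–Schwarz inequality gives
$$|E_P\varphi-E_Q\varphi|\le2\sqrt2\,H(E_P|\varphi|^2)^{1/2}+2H^2.$$
So (S.6) forces $H^2\ge cT^{-(2\mu_1-\mu_2)}$. Taking $1/T=\max\{t,\ C\eta^{1/(2\mu_1-\mu_2)}\}$ gives, for small $t$ and $\eta$,
$$\rho_1(F*N_t,\eta)\le C\sqrt{\log(1/\eta)}\,\big(t+\eta^{1/(2\mu_1-\mu_2)}\big).\tag{S.7}$$

*Step 2: the modulus $m_F$.* If $\mathcal I(F)<\infty$, then $ct^2\le\psi_F(t)\le t^2\mathcal I(F)/8$ for small $t$, by (F3). So $m_F(\eta)\asymp\sqrt\eta$.

For a density of bounded variation, $\psi_F(t)\le Ct$. For gamma with $\mu\le2$ and $x>0$,
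$$H^2(F,F_x)\le CF([0,2x])+Cx^2\int_x^\infty\{(\sqrt f)'\}^2,$$
so $\psi_F(t)\le Ct^\mu\log(1/t)$ for small $t$. Combine these bounds with $m_F(\eta)\le\rho_1(F,\eta)$ and (S.7). Up to logarithms, $m_F(\eta)$ is $\eta$ for a jump and $\eta^{1/\mu}$ for gamma with $\mu\le2$.

By (F2), $R_1(\eta_1,\eta_2)\ge\max\{m_F(\eta_2),\rho_1(F,\eta_1)\}$. Together with (S.7), this proves the first two rows for $j=1$ and the upper bounds in the next two.

*Step 3: gamma with $\mu>2$.* Write $F=F_0^{*m}$ with $m=\lceil\mu\rceil$. The density $f_0$ of $F_0$ is nonincreasing on $(0,\infty)$. Put $b=2\tau\sqrt{\log n}$, and let $N'$ be $N_\tau$ conditioned on $[-b,b]$. The function $f_0(x+b)1\{x>b\}$, convolved with $N'$, lies below $f_0$. The remainder $S$ has mass $F_0([0,2b])\le Cb^{\mu/m}$.

In the expansion of $F_0^{*m}$, every term except $S^{*m}$ has the factor $N'$. So $F$ is within total variation $Cb^\mu+2n^{-2}$ of a law with factor $N_\tau$. Hence $\rho_1(F,c/n)\ge c'n^{-1/\mu}/\sqrt{\log n}$.

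*Step 4: Laplace and Student errors.* Both are laws of $\sqrt V g$ for a random variance $V$. Let $Q$ be the law obtained by replacing $V$ with $\max(V,\tau^2)$, so that $\tau_1(Q)\ge\tau$.

For Laplace errors, $V$ has a bounded density. For $v\le1$, the $N(0,v)$ density has norm at most $Cv^{-1/4}$ in $L^2(1/f)$. Minkowski's inequality gives $H^2(F,Q)\le\chi^2(Q\,\|\,F)\le C\tau^3$. Hence $\rho_1(F,c/n)\ge c'n^{-1/3}$.

For Student errors, $1/V$ is a scaled chi-square variable. So $H^2(F,Q)\le P(V<\tau^2)\le Ce^{-c/\tau^2}$, which gives the lower bound. For the upper bound, the characteristic function satisfies $\hat F(T)\ge e^{-T/2}P(V\le1/T)\ge ce^{-CT}$ for $T\ge1$. If $H^2(F*N_t,Q')\le\eta$, then
$$\hat F(T)e^{-t^2T^2/2}\le e^{-\tau_1(Q')^2T^2/2}+2\sqrt{2\eta}.$$
In $R_1^+$ we have $t^2\le C/\log n$ and $\eta\le C\log n/n$. Take $T=c'\log n$ with $c'$ small. The left side is then at least $n^{-1/4}$, so $\tau_1(Q')\le C/\sqrt{\log n}$.

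*Step 5: the case $j=2$.* For $\eta_2\ge n^{-2}$, Lemma 3(a) gives
$$R_2(\eta_1,\eta_2)\ge c\,m_F(\eta_2)/\sqrt{\eta_2\log n}.$$
Conversely, let $\eta_1\le\eta_2<1/33$, and let $Q$ be admissible in the definition of $R_2$. By (F3), $H^2(F,Q)\le4\eta_2$. The triangle inequality gives $\psi_F(t)\le32\eta_2+t^2\mathcal I(Q)/4$. Taking $t=m_F(33\eta_2)$ yields
$$R_2(\eta_1,\eta_2)\le m_F(33\eta_2)/\sqrt{\eta_2}.$$
Step 2 now gives the remaining two entries. ∎
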